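# The Cost of Dropping Square-integrability in Large-scale Generalized Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recent inference methods for the large-scale generalized functional linear model admit predictors that are not square-integrable. We determine what this freedom costs. Suppose that the scores of $p\ge2$ predictors are jointly sub-Gaussian, with an unknown correlation operator whose spectrum lies in $[1/\kappa,\kappa]$, and that the $k$th largest score variance of each predictor is at most $k^{-a}$, where $a\ge0$. At most $q$ regression curves are nonzero, with $q\ge2$ fixed, and they have Sobolev smoothness $\delta>0$. The constants of the class are known, and $\log(ep)\le n^{1-c_0}$ for some $c_0>0$. Put $\gamma=\delta+a/2$ and $\tau=\log\{(\kappa+1)/(\kappa-1)\}$. Up to a power of $\log n$, the minimax width of simultaneous confidence intervals for all standardized coefficients is

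$$\sqrt{\frac{\log(ep)}{n}}\ \vee\ n^{-\gamma}\exp\left[-\Big\{2\gamma\tau\log_+\frac{n^{1-2\gamma}}{\log(ep)}\Big\}^{1/2}\right].$$

For polynomial $p$, the root-$n$ rate is therefore attainable up to logarithms exactly when $2\delta+a\ge1$, which always holds for uniformly square-integrable predictors. For polynomial $p$ and $\gamma<1/4$, we also find, up to logarithms, the separation rate in prediction norm for testing a proper subset of the curves. It has a different constant in the exponent. The results cover linear, logistic and Poisson responses.

*Key words and phrases:* eigenvalue-decay-free, heavy-ball iteration, information percolation, minimax rate, square-integrable-free.

## 1. Introduction

The theory of functional regression usually assumes a square-integrable predictor, often with polynomially decaying eigenvalues (Müller and Stadtmüller, 2005; Hall and Horowitz, 2007; Shang and Cheng, 2015). Xue and Yao (2021) developed tests for linear models with very many such predictors. Xue and Zhang (2023) then considered independent pairs $(X_i,Y_i)$, $i\le n$, with conditional densities

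$$f_i(y\mid X_i)=\exp\Big\{\frac{y\mu_i-b(\mu_i)}{\phi_i}+c_i(y)\Big\},\qquad \mu_i=\alpha_0+\sum_{j=1}^{p}\sum_{k=1}^\infty\theta_{ijk}\eta_{jk}. \tag{1.1}$$

Here $\theta_{ijk}$ and $\eta_{jk}$ are the coordinates of the predictor $X_{ij}$ and the regression curve $\beta_j$ in a fixed orthonormal basis, and the scores $\theta_{ijk}$ are observed. Their method is called square-integrable-free and eigenvalue-decay-free, because the variances $\omega_{jk}=E\theta_{ijk}^2$ need only be bounded. White noise is thus an admissible predictor. In exchange, their conditions require Sobolev smoothness $\delta>3/2$, and a sparse regression of the tested scores on the other scores.

We ask how accurate inference can be in this model when the correlation between scores is well conditioned but otherwise arbitrary. Like Xue and Zhang (2023), we work with the standardized coefficients $\tilde\eta_{jk}=\omega_{jk}^{1/2}\eta_{jk}$. Appendix A defines the class $\mathcal P_n$ under study. In brief, the scores are jointly sub-Gaussian with correlation spectrum in $[1/\kappa,\kappa]$, their ordered variances are at most $k^{-a}$, and boundedly many curves are nonzero. Write

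$$\gamma=\delta+a/2,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \tau=\log\frac1\rho,\qquad \psi_n(L)=n^{-\gamma}\exp\{-(2\gamma\tau L_+)^{1/2}\}.$$

For an integer $h\ge1$, put $\ell_h=\log(eh)$ and

$$L_\infty(h)=\log\frac{n^{1-2\gamma}}{\ell_h},\qquad L_2(h)=\frac12\log\frac{n^{1-4\gamma}}{\ell_h},$$

$$\varepsilon_\infty(h)=(\ell_h/n)^{1/2}\vee\psi_n\{L_\infty(h)\},\qquad \varepsilon_2(h)=\psi_n\{L_2(h)\}. \tag{1.2}$$

We show that, up to a power of $\log n$, $\varepsilon_\infty(p)$ is the optimal width of a simultaneous confidence region over $\mathcal P_n$. The rate $\varepsilon_2$ plays the same role for tests in prediction norm when $\ell_p\le n^{1-4\gamma}$. The terms involving $\psi_n$ matter only if $a<1$, so they cannot be seen under square-integrability.

The closest earlier results concern finite-dimensional regression with unknown covariance. Kong and Valiant (2018) estimate explained variance from fewer observations than covariates by polynomial approximation of the inverse covariance, and give lower bounds. Chen et al. (2024) use related moment estimators for coefficients. Lu (2026) obtains the minimax rate for a linear functional over a Euclidean ball when the dimension is a constant multiple of $n$. These methods are akin to higher-order influence functions (Robins et al., 2008). Factors of the form $e^{-C\sqrt{\log n}}$ also occur in nonparametric regression under rough designs; see, for example, the lower bound of Aronow and Lopatto (2026). For a fixed number of square-integrable predictors, Mostafaiy (2026) constructs root-$n$ intervals for regular functionals. None of these results determines the rates in (1.2).

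Three difficulties arise. The first is that no single truncation level captures the problem. Both our estimator and our least favorable model use an increasing sequence of levels above $n$, and this produces the constant $2\gamma\tau$. The second is that the matching lower bound must hold for every $\kappa>1$ and for exponentially large $p$. We obtain it by recasting the least favorable model as a sign synchronization problem and applying information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). The third is the nonlinear link, which turns out not to affect the rate.

Section 2 constructs the estimator and gives its accuracy in Theorem 1. Section 3 treats confidence regions in Theorem 2 and power in Theorems 3–4. Appendix A lists the assumptions, and Appendix B gives the preliminary steps of the algorithm. All lemmas and proofs are in the Supplementary Materials at the end.

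## 2. Multilevel model estimation

The first half of the sample is used for the steps in Appendix B. These produce three objects:

- rescaled scores $G_i=(\hat\omega_{jk}^{-1/2}\theta_{ijk})$;
- coordinate projections $P_{S,k}$, which retain $k$ leading scores of each predictor in a set $S$;
- working responses $\tilde Y_i$, which approximately follow a linear model in $G_i$.

Given a number $L$, set

$$r=\big\lfloor(2\gamma L_+/\tau)^{1/2}-2\gamma-1/2\big\rfloor_+,\qquad m_0=\Big\lfloor\frac\gamma\tau\log\frac{n}{\log^3n}\Big\rfloor,\qquad m=m_0+r. \tag{2.1}$$

Let $k_t=\lceil e^{\tau t/\gamma}\rceil$ and $\bar\rho=\rho+1/\log n$. From the second half of the sample, take $2m$ disjoint batches $I_1,\dots,I_{2m}$ of size $N=\lfloor n/(4m)\rfloor$. For each $S$ with $|S|\le2q$, start from $x_{-1}=x_0=0$ and compute

$$x_t=x_{t-1}+\bar\rho^2(x_{t-1}-x_{t-2})+\frac{1-\bar\rho^2}{N}\sum_{i\in I_t}P_{S,k_t}G_i(\tilde Y_i-G_i'x_{t-1}),\qquad t\le m. \tag{2.2}$$

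Write $x^S=x_m$, and let $\bar x^S$ be the output of the same iteration on the other $m$ batches.

This is the heavy-ball method of Polyak (1964), run on expanding subspaces as in cascadic multigrid (Bornemann and Deuflhard, 1996). Informally, each step reduces both the iteration bias and the truncation bias by the factor $\rho$. The $l$th step beyond $m_0$ multiplies the variance by about $e^{\tau l/\gamma}$. Hence $r$ such steps gain $e^{-\tau r}$ in bias and cost about $e^{\tau r^2/(2\gamma)}$ in variance, which explains (2.1).

The unknown support is handled by a comparison in the spirit of Lepskii (1990). Given arrays $v^S$, their *selected value* is $v^{\hat S}$, where

$$\hat S\in\mathop{\rm argmin}_{|S|\le q}\ \max_{|S'|\le q}\|v^S-v^{S\cup S'}\|_\infty. \tag{2.3}$$

Let $\hat\eta$ be the selected value of $x^S$, computed with $L=L_\infty(p)$. Let $\hat D$ be the selected value of $D^S=(\langle x_j^S,\bar x_j^S\rangle_+^{1/2})_{j\le p}$, computed with $L=L_2(p)$. Here a subscript $j$ extracts the coordinates of predictor $j$. Throughout,

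$$\lambda_n=(\log n)^{3\gamma+6}.$$

**Theorem 1.** *Under (A1)–(A4), with probability tending to one uniformly over $\mathcal P_n$:*

*1) $\sup_{j,k}|\hat\eta_{jk}-\tilde\eta_{jk}|\le\lambda_n\varepsilon_\infty(p)$.*

*2) If $\ell_p\le n^{1-4\gamma}$, then $\max_j\big|\hat D_j-\|\tilde\eta_j\|_2\big|\le\lambda_n\varepsilon_2(p)$.*

The proof does not use consistency of the iterates in $\ell_2$. Indeed, the bound that we use for $\|x^S\|_2$ may grow polynomially in $n$.

## 3. Inferring a general hypothesis

Let $\mathcal H\subseteq\{1,\dots,p\}$ have $h\ge1$ elements, and write $\tilde\eta_{\mathcal H}=(\tilde\eta_{jk}:j\in\mathcal H,\ k\ge1)$. Theorem 1 suggests the region

$$CR=\{u:\|u-\hat\eta_{\mathcal H}\|_\infty\le\lambda_n\varepsilon_\infty(p)\}.$$

**Theorem 2.** *Assume (A1)–(A4) and $p\ge2$. Then $\inf_{\mathcal P_n}P(\tilde\eta_{\mathcal H}\in CR)\to1$. Conversely, let $\alpha<1/2$, and let $CR'$ be any region with $\liminf_n\inf_{\mathcal P_n}P(\tilde\eta_{\mathcal H}\in CR')\ge1-\alpha$. Then its sup-norm diameter satisfies*

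$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}P\{\operatorname{diam}(CR')\ge\varepsilon_\infty(h)/\lambda_n\}\ge1-2\alpha.$$

The two bounds agree up to a power of $\log n$ whenever $\ell_p\le(\log n)^C\ell_h$. This covers every $\mathcal H$ when $p$ is polynomial in $n$, and every $\mathcal H$ with $h\ge p^c$ when $p$ is larger. For polynomial $p$, the optimal width is, up to logarithms,

$$n^{-1/2}\quad\text{if }\gamma\ge\tfrac12,\qquad\qquad n^{-\gamma}\exp\big[-\{2\gamma(1-2\gamma)\tau\log n\}^{1/2}\big]\quad\text{if }\gamma<\tfrac12 .$$

With bounded variances alone ($a=0$), the threshold is thus $\delta=1/2$. If instead $\sum_k\omega_{jk}\le1$ for every $j$, then (A3) holds with $a=1$, and any $\delta>0$ suffices.

We next test $H_0:\beta_j=0$ for all $j\in\mathcal H$. For $\nu\in\{2,\infty\}$, let $\mathcal R_\nu(\varepsilon)$ be the smallest possible sum of the worst-case type I and type II errors over $\mathcal P_n$, when the alternative is $\max_{j\in\mathcal H}\|\tilde\eta_j\|_\nu\ge\varepsilon$. Put $h_*=\min(h,p-h)$.

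**Theorem 3.** *Under (A1)–(A4), if $h_*\ge1$, then*

$$\mathcal R_\infty\{3\lambda_n\varepsilon_\infty(p)\}\to0,\qquad \mathcal R_\infty\{\varepsilon_\infty(h_*)/\lambda_n\}\to1.$$

By (A2), $\|\tilde\eta_j\|_2^2$ is within a factor $\kappa$ of the squared prediction norm $E(\sum_k\theta_{ijk}\eta_{jk})^2$. Separation in this norm has its own rate.

**Theorem 4.** *Under (A1)–(A4), if $h_*\ge1$ and $\ell_p\le n^{1-4\gamma}$, then*

$$\mathcal R_2\{3\lambda_n\varepsilon_2(p)\}\to0,\qquad \mathcal R_2\{\varepsilon_2(h_*)/\lambda_n\}\to1.$$

For polynomial $p$ and $\gamma<1/4$, this rate is $n^{-\gamma}\exp[-\{\gamma(1-4\gamma)\tau\log n\}^{1/2}]$ up to logarithms. It is polynomially slower than the classical nonparametric testing rate $n^{-2\gamma/(4\gamma+1)}$. All the lower bounds hold already for Gaussian predictors, two active curves and a known response family.

These results have limits. The bounds need not match when $\ell_h$, or $\ell_{h_*}$ for tests, is much smaller than $\ell_p$. Our procedures are conservative, use the constants of the class, and include an exhaustive search in the pilot step. Our assumptions and those of Xue and Zhang (2023) are not nested. We drop their sparsity condition on the decorrelation matrix and allow rougher curves, but we require joint sub-Gaussianity and a fixed $q$.

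## Appendix

### A. Assumptions on the model

Fix $\delta>0$, $a\ge0$, $\kappa>1$, $\sigma^2\ge\kappa$, $R>0$, $\bar\phi>0$, $c_0\in(0,1)$ and an integer $q\ge2$. The class $\mathcal P_n$ consists of all laws (1.1) that satisfy the following conditions. The function $b$ is known.

**(A1).** Each $f_i$ is a density for every $\mu_i\in\mathbb R$, and $0<\phi_i\le\bar\phi$. For all real $s,t$,

$$e^{-|t|}/4\le b''(t)\le e^{|t|},\qquad |b''(s)-b''(t)|\le e^{3(|s|\vee|t|)}|s-t|.$$

The conditions on $b$ are those of Xue and Zhang (2023). We assume that at least one such response family exists, as it does for linear, logistic and Poisson regression when $\bar\phi\ge1$.

**(A2).** The score arrays are i.i.d. and centered, with $\omega_{jk}>0$. For $\tilde G=(\omega_{jk}^{-1/2}\theta_{1jk})$ and every finitely supported $u$,

$$\kappa^{-1}\|u\|_2^2\le E(u'\tilde G)^2\le\kappa\|u\|_2^2,\qquad E\exp(u'\tilde G)\le\exp(\sigma^2\|u\|_2^2/2).$$

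**(A3).** For every $j$ and every integer $k\ge1$, fewer than $k$ of the variances $\omega_{j1},\omega_{j2},\dots$ exceed $k^{-a}$.

No ordering of the variances is assumed. For $a=0$, the condition says only that $\omega_{jk}\le1$.

**(A4).** The set $S^*=\{j:\beta_j\ne0\}$ has at most $q$ elements, $|\alpha_0|\le R$, $\max_j\sum_kk^{2\delta}\eta_{jk}^2\le R^2$, and $\ell_p\le n^{1-c_0}$.

### B. Preliminary steps of the algorithm

**(i) Scaling and ranking.** Let $K=\lceil n^{2\gamma/\delta}\rceil$. For $k\le K$, let $\hat\omega_{jk}$ be the average of $\theta_{ijk}^2$ over the first quarter of the sample, replaced by one if it vanishes. Within each predictor, rank the indices $k\le K$ by decreasing $\hat\omega_{jk}k^{-2\delta}$. The projection $P_{S,k}$ retains the $k$ top-ranked coordinates of each $j\in S$.

**(ii) Pilot fit.** Put $\bar G_i=(1,G_i)$ and $k_\star=\lceil n^{1/(1+2\gamma)}\rceil$. For each $|S|\le q$, take a minimal $n^{-1}$-net of the centered ball of radius $2q^{1/2}R$ in $\mathbb R\times\operatorname{range}(P_{S,k_\star})$. Let $\mathcal N$ be the union of these nets, and let $\mathcal U$ be the set of normalized differences of distinct points of $\mathcal N$.

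Divide the second quarter of the sample into $\lceil8\log(n|\mathcal N|^3)\rceil$ blocks of equal size. Let $\hat\Psi(x,u)$ be the median of the block means of $u'\bar G_i\{b'(x'\bar G_i)-Y_i\}$. Choose $\hat x\in\mathcal N$ to minimize $\max_{u\in\mathcal U}|\hat\Psi(x,u)|$.

**(iii) Working response.** For $i$ in the second half of the sample, put $\hat\mu_i=\hat x'\bar G_i$ and

$$Y_i^*=\hat\mu_i+\{Y_i-b'(\hat\mu_i)\}/b''(\hat\mu_i).$$

Let $\tilde Y_i$ be $Y_i^*$ clipped to $[-T,T]$, where $T=n^{c_0/4}$.

## Supplementary Materials

Constants $c,C>0$ depend only on the fixed quantities in Appendix A and, in Section S2, on the chosen response family. The sample size is sufficiently large. Unmarked norms are Euclidean or operator norms.

### S1. Upper bounds

Write $\ell=\ell_p$, $z=\log(np)\le2\ell\log n$ and

$$\Delta=n^{-2\gamma/(1+2\gamma)}\log n+\ell/n.$$

For the analysis, set $\hat\omega_{jk}=\omega_{jk}$ when $k>K$, and put $\breve\eta_{jk}=\hat\omega_{jk}^{1/2}\eta_{jk}$. Then $\mu_i=\alpha_0+G_i'\breve\eta$. Let $\Sigma$ be the covariance operator of $G_i$ given the first quarter of the sample.

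**Lemma 1.** *With probability at least $1-C/n$, the first half of the sample is such that the following statements hold conditionally on it.*

*(a) $\max_{j,k}|\hat\omega_{jk}/\omega_{jk}-1|\le C(z/n)^{1/2}$. Hence $G_i$ is sub-Gaussian, $\|\breve\eta-\tilde\eta\|\le C(z/n)^{1/2}$, and the spectrum of $\Sigma$ lies within $C(z/n)^{1/2}$ of $[1/\kappa,\kappa]$.*

*(b) $\|\breve\eta-P_{S,k}\breve\eta\|\le Ck^{-\gamma}$ for all $S\supseteq S^*$ and $1\le k\le n^2$.*

*(c) For $i$ in the second half, $E\tilde Y_i^4\le C$ and $\|E(G_i\tilde Y_i)-\Sigma\breve\eta\|\le C\Delta$.*

*Proof.* Part (a) is Bernstein's inequality with a union bound over $pK$ coordinates.

For (b), fix $j$ and an integer $u\ge1$. By (A3), at most $2u-2$ indices $l$ satisfy $\omega_{jl}l^{-2\delta}>u^{-2\gamma}$, since such an index has $l<u$ or $\omega_{jl}>u^{-a}$. The $k$th largest of these products is therefore at most $(k/2)^{-2\gamma}$. By (a), every omitted index $l\le K$ has $\hat\omega_{jl}l^{-2\delta}\le Ck^{-2\gamma}$. For $l>K$, the product is at most $K^{-2\delta}\le k^{-2\gamma}$. Now apply (A4).

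For (c), put $\epsilon_i=Y_i-b'(\mu_i)$. Condition (A1) gives

$$\log E(e^{s\epsilon_i}\mid X_i)\le s^2\bar\phi\,e^{|\mu_i|+|s|\bar\phi}/2 .$$

Taking $s=\pm e^{-|\mu_i|/2}$ shows that $E(|\epsilon_i|^l\mid X_i)\le C_le^{l|\mu_i|/2}$. Linear forms in $\bar G_i$ with bounded coefficient norm have bounded exponential moments. Hence $Y_i^*$ and the summands defining $\hat\Psi$ have bounded moments of every order.

Let $\Psi(x,u)=E[u'\bar G_i\{b'(x'\bar G_i)-b'(\mu_i)\}]$. We have $\log|\mathcal N|\le C(k_\star\log n+\ell)\le Cn\Delta$. Chebyshev's inequality within blocks and Hoeffding's inequality across blocks give

$$\max_{\mathcal N\times\mathcal U}|\hat\Psi-\Psi|\le C\Delta^{1/2}$$

with probability at least $1-1/n$. By (b), some $x^\circ\in\mathcal N$ is within $C\Delta^{1/2}$ of $(\alpha_0,\breve\eta)$. Hölder's inequality gives $\max_u|\Psi(x^\circ,u)|\le C\Delta^{1/2}$. By the definition of $\hat x$, the same bound holds for $\max_u|\Psi(\hat x,u)|$.

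If $\hat x\ne x^\circ$, take $u=(\hat x-x^\circ)/\|\hat x-x^\circ\|$. For a new observation $\bar G$, put $V=u'\bar G$ and $W=|\hat x'\bar G|+|x^{\circ\prime}\bar G|$. By (A1) and the Cauchy–Schwarz inequality,

$$\frac{\Psi(\hat x,u)-\Psi(x^\circ,u)}{\|\hat x-x^\circ\|}\ge\frac14E(V^2e^{-W})\ge\frac{(EV^2)^2}{4E(V^2e^W)}\ge c .$$

Thus $\|\hat x-(\alpha_0,\breve\eta)\|^2\le C\Delta$. Taylor's theorem yields

$$|E(Y_i^*\mid X_i)-\mu_i|\le2e^{4(|\mu_i|+|\hat\mu_i|)}(\mu_i-\hat\mu_i)^2,$$

and the right side has $L^2$ norm at most $C\Delta$. Clipping changes $Y_i^*$ by at most $C/n$ in $L^2$. Since $EG_i=0$ and $\|\Sigma\|\le C$, part (c) follows. ∎

We condition on this event for the rest of the section. The next lemma shows that enlarging the subspace does not slow the heavy-ball iteration.

**Lemma 2.** *Let $P_t$ be orthogonal projections with increasing ranges, and let $B$ be symmetric with $\|B\|\le1-\epsilon$. If $e_{-1}=e_0=0$ and*

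$$e_t=2\bar\rho P_tBe_{t-1}-\bar\rho^2e_{t-2}+P_tf_t,$$

*then $e_t=\sum_{s\le t}\Phi_{ts}f_s$, where the operators $\Phi_{ts}$ do not depend on the $f_s$ and satisfy $\|\Phi_{ts}\|\le\epsilon^{-1/2}\bar\rho^{\,t-s}$.*

*Proof.* By linearity, suppose that only $f_s$ is nonzero, and put $u_t=\bar\rho^{\,s-t}e_t$. Then $u_{s-1}=0$, $u_s=P_sf_s$, and $u_{t+1}+u_{t-1}=2P_{t+1}Bu_t$ for $t\ge s$. Consider the energy

$$\mathcal E_t=\|u_t\|^2+\|u_{t-1}\|^2-2\langle Bu_t,u_{t-1}\rangle .$$

Because $u_{t+1}-u_{t-1}$ lies in the range of $P_{t+1}$,

$$\mathcal E_{t+1}-\mathcal E_t=\langle u_{t+1}+u_{t-1}-2Bu_t,\ u_{t+1}-u_{t-1}\rangle=0 .$$

Hence $\epsilon\|u_t\|^2\le\mathcal E_t=\mathcal E_s\le\|f_s\|^2$. ∎

Put $\Gamma=\exp\{\tau r(r+1)/(4\gamma)\}$. For both choices of $L$ we have $r\le C(\log n)^{1/2}$, $m\le C\log n$ and $k_m\le n^2$. Let $\mathcal A$ be the event that $\sum_{i\in I_t}\tilde Y_i^2\le CN$ for every $t\le m$. By Lemma 1(c) and Chebyshev's inequality, $P(\mathcal A^c)\le Cm/N\to0$.

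**Lemma 3.** *Let $S\supseteq S^*$ with $|S|\le2q$. Then $x^S=\breve\eta+\mathsf b+\xi$, where $\xi$ lies in the range of $P_{S,k_m}$, the vector $\mathsf b$ is nonrandom, and*

$$\|\mathsf b\|\le C(\log n)^{3\gamma+3/2}n^{-\gamma}e^{-\tau r}+C(\log n)^{1/2}\Delta .$$

*For every fixed $u$, the bounds*

$$\|\xi\|\le C(\log n)^{3/2}\Gamma,\qquad |u'\xi|\le C(\log n)^3(\ell/n)^{1/2}\,\Gamma\,\|u\| \tag{S.1}$$

*hold on $\mathcal A$, outside an event of probability at most $(np)^{-2q-3}$.*

*Proof.* Write $P_t=P_{S,k_t}$, $P_0=P_{-1}=0$ and $e_t=x_t-P_t\breve\eta$. Let $\zeta_t$ be the batch average in (2.2) minus its expectation given the earlier batches. Let $R_t$ be the average of $E(G_i\tilde Y_i)-\Sigma\breve\eta$ over $I_t$. Then $e_t$ satisfies the recursion of Lemma 2 with

$$B=\{(1+\bar\rho^2)I-(1-\bar\rho^2)\Sigma\}/(2\bar\rho)$$

and forcing term $f_t+(1-\bar\rho^2)\zeta_t$, where

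$$f_t=(P_{t-1}-P_t)\breve\eta+\bar\rho^2(P_{t-1}-P_{t-2})\breve\eta+(1-\bar\rho^2)P_t\{\Sigma(\breve\eta-P_{t-1}\breve\eta)+R_t\}.$$

The affine map defining $B$ sends $[1/\bar\kappa,\bar\kappa]$ onto $[-1,1]$, where $\bar\kappa=(1+\bar\rho)/(1-\bar\rho)\ge\kappa+2/\log n$. Lemma 1(a) therefore gives $\|B\|\le1-c/\log n$, so

$$\|\Phi_{ts}\|\le C(\log n)^{1/2}\bar\rho^{\,t-s}.$$

Lemma 1(b) and (c) give $\|f_t\|\le C(\rho^t+\Delta)$. Define

$$\mathsf b=P_m\breve\eta-\breve\eta+\sum_t\Phi_{mt}f_t,\qquad \xi=(1-\bar\rho^2)\sum_t\Phi_{mt}\zeta_t .$$

The bound on $\mathsf b$ follows from $\bar\rho^m\le C\rho^m\le C(\log n)^{3\gamma}n^{-\gamma}e^{-\tau r}$.

It remains to control $\xi$. Condition on the batches before $I_t$. Each inequality below fails with probability at most $C(np)^{-2q-4}$, provided its constant is large enough.

Let $\mathbf G$ have rows $(P_tG_i)'$, $i\in I_t$, and put $d_t=\{(k_t+z)/N\}^{1/2}$. The sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives

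$$\|N^{-1}\mathbf G'\mathbf G-P_t\Sigma P_t\|\le C(d_t+d_t^2),\qquad\text{and so}\qquad\|\mathbf G\|\le CN^{1/2}(1+d_t).$$

Since $z\le N$, Bernstein's inequality gives $\|\mathbf Gx_{t-1}\|\le CN^{1/2}\|x_{t-1}\|$. Use the covariance bound if $d_t\le1$, and the two norm bounds otherwise. In both cases,

$$\|(N^{-1}\mathbf G'\mathbf G-P_t\Sigma P_t)x_{t-1}\|\le Cd_t\|x_{t-1}\| .$$

On $\mathcal A$, we also have $\|N^{-1}\sum_{I_t}P_tG_i\tilde Y_i\|\le C(1+d_t)$. With $M_t=1+\max_{s\le t}\|x_s\|$, these bounds give $\|\zeta_t\|\le C+Cd_tM_{t-1}$. Lemma 2 then yields

$$M_t\le C(\log n)^{1/2}+\vartheta_tM_{t-1},\qquad \vartheta_t^2=C(\log n)^2(k_t+z)/n .$$

By (2.1) and (A4), $\vartheta_t\le1$ for $t\le m_0$, and $\vartheta_{m_0+l}^2\le e^{\tau l/\gamma}$ for $l\ge1$. Hence $M_m\le C(\log n)^{3/2}\Gamma$, which proves the first bound in (S.1).

For a fixed unit vector $v$ and $l\ge2$,

$$E|v'G_i\tilde Y_i|^l\le T^{l-2}\{E|v'G_i|^{2l}\,E\tilde Y_i^4\}^{1/2}\le C\,l!\,(CT)^{l-2}.$$

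Moreover, $T(z/N)^{1/2}\to0$, and $(v'G_i)(G_i'x_{t-1})$ is sub-exponential with norm at most $C\|x_{t-1}\|$. Bernstein's inequality gives $|v'\zeta_t|\le C(z/N)^{1/2}M_{t-1}$. Apply this in the nonrandom direction $\Phi_{mt}'u$ and sum over $t$. Since $z/N\le C(\log n)^2\ell/n$, the second bound in (S.1) follows. ∎

**Proof of Theorem 1.** Suppose that $\|v^S-v\|_\infty\le e$ for every $S\supseteq S^*$ with $|S|\le2q$. The criterion in (2.3) is then at most $2e$ at $S^*$. Comparing $\hat S$ with $\hat S\cup S^*$ gives $\|v^{\hat S}-v\|_\infty\le3e$. It therefore suffices to treat the supersets of $S^*$, of which there are at most $Cp^{2q}$.

By (2.1), $n^{-\gamma}e^{-\tau r}\le C\psi_n(L)$. If $r\ge1$, then $r^2+(4\gamma+1)r\le2\gamma L/\tau$, that is,

$$\Gamma^2\le e^{L-2\tau r}. \tag{S.2}$$

This inequality also holds if $r=0$ and $L\ge0$.

For part 1), either $r=0$ and $\Gamma=1$, or (S.2) gives $(\ell/n)^{1/2}\Gamma\le n^{-\gamma}e^{-\tau r}$. Also $\Delta\le C\varepsilon_\infty(p)\log n$, because $2\gamma/(1+2\gamma)$ exceeds $\gamma$ when $\gamma<1/2$ and is at least $1/2$ otherwise. Apply Lemma 3 to the at most $2qn^2$ coordinate vectors in the range of $P_{S,k_m}$, and take a union bound. Together with Lemma 1(a), this gives

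$$\|x^S-\tilde\eta\|_\infty\le C(\log n)^{3\gamma+3}\varepsilon_\infty(p).$$

For part 2), put $e=(\log n)^{3\gamma+3}\varepsilon_2(p)$. Now (S.2) gives $(\ell/n)^{1/2}\Gamma^2\le C\varepsilon_2(p)^2$. The assumption on $\ell$ gives $\Delta+(z/n)^{1/2}\le C\varepsilon_2(p)$.

Decompose both runs by Lemma 3, using bars for the second. Then $\|\mathsf b\|+\|\bar{\mathsf b}\|\le Ce$, and the inner product of $\xi$ or $\bar\xi$ with a fixed unit vector is at most $Ce$. The runs are independent, so (S.1) applies to $\bar\xi$ with $u=\xi_j$, conditionally on the first run. It gives

$$|\langle\xi_j,\bar\xi_j\rangle|\le C(\log n)^{9/2}(\ell/n)^{1/2}\Gamma^2\le Ce^2 .$$

Expanding the inner product and taking a union bound over $S$ and $j\in S$, we obtain

$$\big|\langle x_j^S,\bar x_j^S\rangle-\|\breve\eta_j\|^2\big|\le C(e\|\breve\eta_j\|+e^2).$$

Hence $|D_j^S-\|\tilde\eta_j\||\le Ce$. For $j\notin S$, both quantities vanish. ∎

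### S2. Lower bounds

Fix any one response family $f_\mu$ satisfying (A1), with dispersion $\phi$.

**Proposition 1.** *Let $h_*\ge1$ and $\nu\in\{2,\infty\}$. If $\nu=2$, assume that $\ell_{h_*}\le n^{1-4\gamma}$. There are two priors on $\mathcal P_n$ whose mixtures have total variation distance tending to zero. Under the first, $H_0$ holds. Under the second,*

$$\max_{j\in\mathcal H}\|\tilde\eta_j\|_\nu\ge c(\log n)^{-3\gamma-5}\varepsilon_\nu(h_*).$$

We first construct the priors for a Gaussian response, and then transfer them to $f_\mu$.

**The hidden chain.** Put $s_0=\kappa^{-1}+n^{-1}$ and $d=(\kappa-s_0)^{1/2}/2$. Define $\varrho\in(0,1)$ by

$$\varrho+\varrho^{-1}=2+s_0/d^2 ,$$

so that $\varrho=\rho\{1+O(1/n)\}$. Take integers $0\le t\le r\le\log n$, unrelated to those in Section S1. Let

$$n_l=\lceil n(\log n)^3e^{\tau l/\gamma}\rceil,\qquad A=\begin{cases}n^{-\gamma}(\log n)^{-3\gamma-1},&r\ge1,\\ (\ell_{h_*}/n)^{1/2}/\log n,&r=0.\end{cases}$$

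Given sign vectors $v_l\in\{\pm1\}^{n_l}$, one observation of the chain is

$$\begin{aligned}Y^\circ&=Ag_0+\{1-A^2(1-\varrho)\}^{1/2}\epsilon,\\ U_l&=d(g_{l-1}+g_l)\,n_l^{-1/2}v_l+s_0^{1/2}\epsilon_l,\qquad 1\le l\le r,\\ Z&=\varrho^{1/2}g_r+(1-\varrho)^{1/2}\epsilon'.\end{aligned}$$

The scalars $g_0,\dots,g_r,\epsilon,\epsilon'$ and the vectors $\epsilon_l$ are independent standard Gaussians, drawn afresh for each observation. The signs are parameters shared by all $n$ observations. Call $(Y^\circ,U_1,\dots,U_t)$ the *head* and $(U_{t+1},\dots,U_r,Z)$ the *tail*.

Choose $\mathcal J_0\subseteq\mathcal H^c$ and $\mathcal J_1\subseteq\mathcal H$, each of size $h_*$, and fix $j_0\in\mathcal J_0$. Given $J\in\mathcal J_0\cup\mathcal J_1$, store $U_1,\dots,U_t$ in predictor $j_0$ and the tail in predictor $J$. Every other predictor in $\mathcal J_0\cup\mathcal J_1$ stores an independent copy of the tail, with its own signs. Both priors draw all signs uniformly. The first draws $J$ uniformly from $\mathcal J_0$, and the second from $\mathcal J_1$.

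Within a predictor, $Z$ occupies position $1$. Successive blocks of $2n_l$ positions are reserved for the levels $l=1,\dots,r$, so level $l$ uses positions at most $Cn_l$. The vector $U_l$ is stored as $2^{-1/2}(U_l+V_l,\,U_l-V_l)$, where $V_l\sim N\{0,(2-s_0)I\}$ is independent. All unused positions hold independent standard Gaussians. Finally, the score $\theta_{jk}$ is the entry at position $k$ of predictor $j$, multiplied by $(2k^a)^{-1/2}$.

**Lemma 4.** *For every $J$ and all signs, the predictors satisfy (A2)–(A3). Moreover, $Y^\circ\mid X\sim N(\mu,1)$, where $\mu$ is linear in the scores, has variance $A^2\varrho$, and has coefficients satisfying (A4). Only predictors $j_0$ and $J$ can be active. We have $\|\tilde\eta_J\|_\infty\ge cA\rho^r$, and also $\|\tilde\eta_J\|_2\ge cA\rho^t$ if $t<r$.*

*Proof.* Put $\bar U_l=n_l^{-1/2}v_l'U_l$. The covariance matrix $\mathbf T$ of $(\bar U_1,\dots,\bar U_r,Z)$ is tridiagonal. Its diagonal is $(s_0+2d^2,\dots,s_0+2d^2,1)$, and its off-diagonal is $(d^2,\dots,d^2,d\varrho^{1/2})$. Matrices of this type are the classical worst case for first-order optimization (Nesterov, 2004).

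The noise terms give $\mathbf T\succeq s_0I$, because $1-\rho=2/(\kappa+1)>1/\kappa$. Every row sum is at most $s_0+4d^2=\kappa$. For the last two rows, this follows for large $n$ from the strict inequalities

$$\rho<\frac{\kappa^2-1}{4\kappa},\qquad 1+\frac{\kappa-1}{2\kappa^{1/2}}<\kappa .$$

After an orthogonal transformation, the covariance of the stored entries is block diagonal. Its blocks are principal submatrices of $\mathbf T$ and the scalars $s_0$, $2-s_0$ and $1$. Its spectrum thus lies in $[s_0,\kappa]$. Each entry has variance in $[1,1+\kappa/n]$, so the correlation spectrum lies in $[1/\kappa,\kappa]$, and $\omega_{jk}\le k^{-a}$. This proves (A2)–(A3).

In this decomposition, $Y^\circ$ is correlated only with $\bar U_1$, with covariance $Ad$. When $r=0$, it is correlated only with $Z$, with covariance $A\varrho^{1/2}$. Substitution into the normal equations, using $s_0+2d^2=d^2(\varrho+\varrho^{-1})$, gives

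$$\mu=-\frac Ad\sum_{l=1}^r(-\varrho)^l\,\bar U_l+A\varrho^{1/2}(-\varrho)^rZ .$$

Thus $\operatorname{var}(\mu)=A^2\varrho$, and the residual variance is one. The lower bounds on $\tilde\eta_J$ come from the coefficients of $Z$ and $\bar U_{t+1}$. Finally,

$$\sum_kk^{2\delta}\eta_{jk}^2\le CA^2\Big(1+\sum_{l=1}^r\rho^{2l}n_l^{2\gamma}\Big)\le CA^2\{1+rn^{2\gamma}(\log n)^{6\gamma}\}\to0 .\qquad∎$$

Put $w_0=0$ and $w_l=e^{-\tau l/\gamma}/\log^2n$ for $l\ge1$, and define

$$W_-=A^2\prod_{l=1}^tw_l,\qquad W_+=\prod_{l=t+1}^rw_l .$$

Let $\mathcal I$ be the mutual information between the head and the tail of one chain, for all $n$ observations, with uniformly random signs.

**Lemma 5.** *If $r\ge1$, then $\mathcal I\le C\{w_1+n(W_-+w_tW_+)(W_-+W_+)\}$.*

*Proof.* We may enlarge the data on both sides. Write $U_l=U_l^-+U_l^+$, where $U_l^-$ contains the term in $g_{l-1}$ and $U_l^+$ contains the term in $g_l$. Each part has independent noise of variance $s_0/2$, and we reveal both. For every observation $i$, also reveal $|g_{l,i}|$, as part of the head if $l<t$ and as part of the tail otherwise.

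*Step 1: a graph.* Form a graph whose vertices are the variables $g_{l,i}$, the entries of the $v_l$, and a root $o$. Let $\mathsf s_x$ be the sign at vertex $x$, with $\mathsf s_o=1$. Call $\{g_{l,i}:i\le n\}$ layer $l$. After rescaling, each entry of $Y^\circ$, $U_l^\pm$ and $Z$ is an observation

$$O_e=\chi_e^{1/2}\mathsf s_x\mathsf s_y+N(0,1)$$

on an edge $e=xy$. The edges of $Y^\circ$ join $o$ to layer $0$, and those of $Z$ join $o$ to layer $r$. Each entry of $v_l$ is joined to all of layers $l-1$ and $l$.

Every edge has exactly one endpoint $g$ in a layer. For edges of $Y^\circ$, $Z$ and $U_l^\pm$, respectively, $\chi_e$ is at most $CA^2g^2$, $Cg^2$ and $Cg^2/n_l$.

*Step 2: from information to paths.* Call the edges of $U_t^+$ *cut edges*, or those of $Y^\circ$ if $t=0$. Replacing their observations by pure noise makes the head and tail independent. So $\mathcal I$ is at most the Kullback–Leibler divergence from the true law to this product law.

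Condition on all data other than the cut observations $O$. Let $F$ be the conditional density of $O$ relative to the standard Gaussian law. Differentiation gives

$$\partial_e\log F=\chi_e^{1/2}E(\mathsf s_x\mathsf s_y\mid\text{data}).$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $E\log F(O)\le\frac12E\|\nabla\log F(O)\|^2$. Consequently,

$$\mathcal I\le\frac12\sum_{e=xy\ \rm cut}E\big[\chi_e\{E(\mathsf s_x\mathsf s_y\mid\text{data})\}^2\big].$$

We now use Theorem 3.6 of Abbe and Boix-Adserà (2020). It concerns independent uniform signs on a finite graph, whose edge products $\mathsf s_e$ are observed through independent symmetric channels. It bounds $E\{E(\mathsf s_x\mathsf s_y\mid\text{data})\}^2$ by the probability that $x$ and $y$ are connected, when each edge $e$ is retained independently with probability $E\{E(\mathsf s_e\mid O_e)\}^2$.

We apply this theorem given the magnitudes $|g_{l,i}|$. Fixing $\mathsf s_o=1$ does not change the joint law of the edge products. If $p_\pm$ denotes the $N(\pm\chi_e^{1/2},1)$ density, the retention probability is

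$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(p_+^{1/2}-p_-^{1/2})^2=2(1-e^{-\chi_e/2})\le\chi_e .$$

A union bound gives

$$\mathcal I\le\frac12E\sum_{e\ \rm cut}\chi_e\sum_\pi\prod_{f\in\pi}\chi_f, \tag{S.3}$$

where $\pi$ ranges over the self-avoiding paths between the endpoints of $e$, including $e$ itself.

*Step 3: counting.* Each term of (S.3) is a closed walk with a marked cut edge. Every layer vertex on it meets exactly two factors, and so contributes $Eg^4=3$ to the expectation.

A *hop through level $l$* goes from a layer vertex, through an entry of $v_l$, to a vertex of a specified adjacent layer. Summed over the intermediate and final vertices, its weight is at most

$$3n\,n_l(C/n_l)^2\le w_l/8 .$$

There are at most four kinds of hop from each layer, and all $w_l\le1$. A sequence of hops from layer $l_1$ to layer $l_2$ must pass through every level between them. All such sequences, including the empty one when $l_1=l_2$, therefore have total weight at most

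$$\sum_{u\ge0}4^u8^{-u}\prod_lw_l=2\prod_lw_l,\qquad \min(l_1,l_2)<l\le\max(l_1,l_2).$$

A closed walk avoiding $o$ requires $t\ge1$ and contains a hop through level $t$. The $n$ choices of starting vertex are offset by the prescribed destination of the last hop. These walks contribute at most $w_t\le w_1$.

For a closed walk through $o$, start at $o$ and orient the walk so that the marked edge is traversed toward layer $t$. Consider the portion up to and including that edge. Its total weight is at most $CnW_-$ if it begins with an edge of $Y^\circ$. It is at most $Cnw_tW_+$ if it begins with an edge of $Z$, a case that does not arise when $t=0$. The remaining portion returns from layer $t$ to $o$ and has total weight at most $C(W_-+W_+)$. Multiplying these bounds completes the proof. ∎

The next lemma follows the signed-kernel approach to reductions of Lou et al. (2024).

**Lemma 6.** *Fix $c>0$ and put $\upsilon=(\log n)^{-4}$. There is a Markov kernel that maps $N(\mu,1)$ to a law within total variation distance $n^{-2}$ of $f_{\upsilon\mu}$, for all $|\mu|\le n^{-c}$.*

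*Proof.* Expand $(df_\mu/df_0)(y)=\sum_l\mu^lF_l(y)$. Each $F_l$ is a polynomial of degree $l$, with $F_0=1$ and $\int F_l\,df_0=0$ for $l\ge1$. Let $H_l$ be the monic Hermite polynomials, so that $EH_l(V)=\mu^l$ for $V\sim N(\mu,1)$. Choose an integer $D\ge3/c$ and set

$$k(x,y)=\sum_{l=0}^D\upsilon^lH_l(x)F_l(y),\qquad k_0(x)=\int k_-(x,y)\,f_0(dy).$$

Since $\int k(x,y)f_0(dy)=1$, the measure $k_+(x,y)f_0(dy)/\{1+k_0(x)\}$ is a Markov kernel. It lies within $L^1$ distance $2k_0(x)$ of $k(x,y)f_0(dy)$.

We have $k\ge0$ when $|x|\le\log n$ and $|y|\le\log^2n$. Both $V$ and $f_0$ have exponential tails, so the Cauchy–Schwarz inequality gives $Ek_0(V)=O(n^{-3})$. Finally, $Ek(V,y)$ is the Taylor polynomial of $df_{\upsilon\mu}/df_0$ of degree $D$. Its error in $L^1(f_0)$ is $O(|\mu|^{D+1})=O(n^{-3})$. ∎

**Proof of Proposition 1.** Write $\ell=\ell_{h_*}$. We choose $r$ and $t$ so that

$$\mathcal I\le C\ell/\log^2n. \tag{S.4}$$

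*Case 1: $\nu=\infty$ and $\varepsilon_\infty(h_*)=(\ell/n)^{1/2}$.* Take $r=t=0$. The pair $(Y^\circ,Z)$ is Gaussian with squared correlation at most $A^2$. Hence $\mathcal I\le CnA^2$, which is (S.4).

*Case 2: $\nu=\infty$ otherwise.* Then $L=L_\infty(h_*)>0$. Take $r=1+\lceil(2\gamma L/\tau)^{1/2}\rceil$. Let $t$ be the smallest index for which $W_-\le W_+$. It exists because the inequality holds at $t=r$.

If $t\ge1$, minimality gives $w_tW_+<W_-/w_t\le W_-/w_r$. Thus, for every value of $t$,

$$n(W_-+w_tW_+)(W_-+W_+)\le\frac{4nW_-W_+}{w_r}=4nA^2\prod_{l=1}^{r-1}w_l\le4nA^2e^{-L}\le\frac{4\ell}{\log^2n}.$$

Lemma 5 gives (S.4).

*Case 3: $\nu=2$.* With $L=L_2(h_*)\ge0$, take $t=\lceil(2\gamma L/\tau)^{1/2}\rceil$ and $r=\lfloor\log n\rfloor$. Then $W_+\le1/n$ and

$$nW_-^2\le nA^4e^{-2L}\le\ell/\log^2n .$$

Lemma 5 again gives (S.4).

In all three cases, Lemma 4 shows that $\|\tilde\eta_J\|_\nu\ge c(\log n)^{-3\gamma-1}\varepsilon_\nu(h_*)$.

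Let $Q$ be the law under which the head and all $2h_*$ tails are independent, with their original marginals. Let $P_j$ be the law given $J=j$, averaged over the signs. The ratio $\mathcal L_j=dP_j/dQ$ depends only on the head and the $j$th tail, and $E_{P_j}\log\mathcal L_j=\mathcal I$.

If $\ell\le\log n$, Pinsker's inequality and (S.4) show that both mixtures approach $Q$ in total variation. Suppose instead that $\ell>\log n$. Under $Q$ and given the head, the $\mathcal L_j$ are i.i.d. with mean one. Truncate them at $h_*^{1/2}$, and bound the conditional variance of the truncated average. For $\mathcal J=\mathcal J_0$ or $\mathcal J_1$, this gives

$$E_Q\Big|\frac1{h_*}\sum_{j\in\mathcal J}\mathcal L_j-1\Big|\le h_*^{-1/4}+2P_j(\mathcal L_j>h_*^{1/2})\le h_*^{-1/4}+\frac{4(\mathcal I+1)}{\log h_*}\to0 .$$

The second inequality uses $E_{P_j}(\log\mathcal L_j)_+\le\mathcal I+1$. The scores are obtained from the head and tails by adding independent noise, in a way that does not depend on $J$. So the two Gaussian mixtures have total variation distance $o(1)$.

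Apply the kernel of Lemma 6 to every response. Since $\mu_i\sim N(0,A^2\varrho)$ and $A$ is polynomially small, we have $\max_i|\mu_i|\le n^{-c}$ with probability tending to one, for some $c>0$. The transformed sample is therefore uniformly within total variation distance $o(1)$ of model (1.1) with family $f_\mu$, intercept zero and coefficients $\upsilon\eta$. By Lemma 4, that model belongs to $\mathcal P_n$. Under the first prior, both active predictors lie in $\mathcal H^c$. Under the second, $J\in\mathcal H$, and its signal has been multiplied by $\upsilon=(\log n)^{-4}$. ∎

**Proof of Theorem 2.** Coverage follows from Theorem 1. For the converse, choose $\mathcal H'\subseteq\mathcal H$ of size $h'=\min(h,\lfloor p/2\rfloor)\ge h/3$. Then $\varepsilon_\infty(h')\ge c\,\varepsilon_\infty(h)$. Apply Proposition 1 to $\mathcal H'$, and project $CR'$ onto its coordinates.

Under the first mixture, the projection contains zero with probability at least $1-\alpha-o(1)$. The same is therefore true under the second mixture. There the projection also contains the true value with probability at least $1-\alpha-o(1)$. On the intersection of these events, its diameter is at least $c(\log n)^{-3\gamma-5}\varepsilon_\infty(h)\ge\varepsilon_\infty(h)/\lambda_n$. The supremum over $\mathcal P_n$ dominates the prior average. ∎

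**Proof of Theorems 3 and 4.** Reject $H_0$ when $\|\hat\eta_{\mathcal H}\|_\infty>\lambda_n\varepsilon_\infty(p)$ for Theorem 3, and when $\max_{j\in\mathcal H}\hat D_j>\lambda_n\varepsilon_2(p)$ for Theorem 4. By Theorem 1, both error probabilities vanish at the stated separations. Conversely, the sum of the two errors of any test is at least one minus the total variation distance between the mixtures in Proposition 1. ∎
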